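# Optimal Sequential Fair Allocation to Returning Agents Is PSPACE-Complete at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Markov decision process (MDP) of Hassanzadeh et al. (2023), in which a supplier shares one divisible resource among agents who make repeated stochastic demands, so as to maximize the expected logarithm of Nash Social Welfare. The objective is concave, and water-filling solves the hindsight problem. We prove that acting within $\delta$ of the optimum, with $\delta$ written in binary, is PSPACE-complete, and so is estimating the optimal value within $\delta$. Hardness holds with equal weights, mutually independent demands that take at most two values each, and at most two requests per agent. Unlimited offline training does not remove the obstacle: unless PSPACE $\subseteq$ P/poly, such policies cannot always be represented by polynomial-size circuits. The lower bounds use a growing number of agents and steps, and an exponentially small $\delta$. Some restriction on accuracy is necessary: for independent, finitely supported demands and equal weights, any fixed additive error per agent is attainable in polynomial time.

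## 1 Introduction

Warehouses, food banks and trading platforms hand out a limited stock in response to requests that arrive over time. A standard way to combine fairness with efficiency is to maximize Nash Social Welfare (NSW), the geometric mean of the agents' utilities. With one divisible resource and known requests, the maximizer is given by water-filling: each agent receives the smaller of its demand and a common water level.

Hassanzadeh et al. [2023] introduced a sequential model in which agents may return, and fairness is judged on each agent's total over the horizon. They formulate it as an MDP and observe that backward induction is impractical, without proving a lower bound. They then develop the heuristics SAFFE and SAFFE-D, train a policy network, and suggest further learning-based improvements. We ask whether such improvements can reach the optimal policy.

There are reasons to hope so. The supplier makes no discrete choices, the objective is concave, decisions do not affect future demands, and the agents interact through a single budget. The classical PSPACE-hardness proofs for sequential decisions use discrete choices or decision-dependent randomness, so they do not apply. To our knowledge, the strongest published lower bound for allocating one divisible resource online is #P-hardness, in a model with other valuations [Oliveira et al., 2026].

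**Contributions.** We show that the optimal water level can evaluate a quantified Boolean formula. In our instances, a marked request must be served in full if the formula is true and refused if it is false (Theorem 1). The weights are equal, the demands are independent and take at most two values, and no agent makes more than two requests.

It follows that solving the MDP to an accuracy given in binary is PSPACE-complete. Moreover, unless PSPACE $\subseteq$ P/poly, policies of polynomial size cannot always reach this accuracy, however they are trained (Theorem 2). The accuracy in these statements is exponentially small, so they are consistent with the good empirical performance of SAFFE-D. We complement them with a polynomial-time scheme for any fixed error per agent, under independent demands and equal weights (Theorem 3).

## 2 Problem Formulation

A supplier has a budget $B>0$ and faces $N$ agents over $T$ steps. At step $t$ it observes demands $X_1^t,\dots,X_N^t\ge0$ and irrevocably allocates $A_i^t\in[0,X_i^t]$, subject to $\sum_{i,t}A_i^t\le B$. Agent $i$ has utility $u_i=\sum_tA_i^t$. The restriction $A_i^t\le X_i^t$ loses nothing, because the original model gives no utility for an excess.

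Throughout, the $NT$ demands are mutually independent and have finite supports. An instance lists $B$, the demand values and their probabilities as binary rationals. As in the original model, each total demand $\widetilde X_i=\sum_tX_i^t$ is positive almost surely.

**Notation.** $\mathbb E_t$ denotes expectation given the demands up to step $t$. We write $x=y\pm e$ for $|x-y|\le e$, and $[\ell]_\alpha^\beta$ for the point of $[\alpha,\beta]$ nearest to $\ell$. For a vector $c$ and a set $S$, let $c(S)=\sum_{i\in S}c_i$.

### 2.1 Fairness Objective

A policy $\pi$ chooses each allocation from the demands seen so far, possibly using private randomness. With equal weights, the expected log-NSW objective is
$$J(\pi)=\mathbb E\sum_{i=1}^N\log u_i,\qquad \mathrm{OPT}=\sup_\pi J(\pi).$$
A policy is *$\delta$-optimal* if $J(\pi)\ge\mathrm{OPT}-\delta$.

### 2.2 Solving the Markov Decision Process

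We consider two tasks. Each receives an instance and a rational $\delta>0$ in binary.

- **Value:** output a number within $\delta$ of OPT.
- **Policy:** given also a demand history, output the current allocation. The answers over all histories must form a $\delta$-optimal policy.

We call a task *PSPACE-complete* if it can be solved in polynomial space, and every language in PSPACE can be decided in polynomial time with calls to any solver for it.

## 3 Optimality Conditions

In hindsight, the reciprocal of the water level is the price of the resource. In the sequential setting, the supplier compares expected marginal utility with expected price. The following is a standard Kuhn–Tucker argument; see Chiarolla et al. [2013] for a continuous-time analogue.

**Lemma 1 (Price certificate).** *Let $\pi$ be a deterministic policy with all $u_i>0$. Let $\Lambda\ge0$ be a function of the demands with $\Lambda\,(B-\sum_iu_i)=0$, and put $g_i^t=\mathbb E_t[1/u_i-\Lambda]$. Suppose that $A_i^t=X_i^t$ whenever $g_i^t>0$, and $A_i^t=0$ whenever $g_i^t<0$. Then $\pi$ is optimal, and every policy $\hat\pi$ satisfies*
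$$J(\pi)-J(\hat\pi)\ge\sum_{i,t}\mathbb E\big[\,|g_i^t|\,|\hat A_i^t-A_i^t|\,\big].$$

*Proof.* We have $\Lambda\sum_i(\hat u_i-u_i)=\Lambda(\sum_i\hat u_i-B)\le0$. By concavity,
$$\sum_i(\log\hat u_i-\log u_i)\le\sum_i\Big(\frac1{u_i}-\Lambda\Big)(\hat u_i-u_i).$$
Fix the private randomness of $\hat\pi$. Both step-$t$ allocations are then determined by the demands up to step $t$, so the right side has expectation $\sum_{i,t}\mathbb E[g_i^t(\hat A_i^t-A_i^t)]$. Each product is nonpositive by hypothesis. ∎

## 4 Sequential Setting: A Hard Instance

Our construction uses three mechanisms.

1. **Memory.** A small early allocation stores a bit. If the agent returns with a large demand, it is topped up to the water level and the bit has no effect. If it returns with a moderate demand, the bit affects the level.
2. **Gates.** A large group of returning agents holds the level almost fixed by absorbing changes in the budget. Two such groups round the level to one of two values.
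3. **Shocks.** A gate makes the level insensitive to the budget, so gates in direct succession would need geometrically growing groups. We separate them by likely demand shocks that switch off all later gates. This restores the sensitivity, and one group size suffices throughout.

### 4.1 Encoding the Formula

Let $\Phi$ be a quantified Boolean formula with variables $p_1,\dots,p_n$, outermost first, and a conjunction of clauses $C_1,\dots,C_m$. By padding, we may assume that the clauses are distinct sets of three literals, $n\ge2$ and $m\ge4$. Deciding such formulas is PSPACE-complete [Stockmeyer and Meyer, 1973].

Number the literals $p_k$ and $\neg p_k$ as $2k-1$ and $2k$. A vector $z\in\{0,1\}^{2n}$ marks literal $i$ as false when $z_i=1$. Let $\theta_n(z)$ count the clauses whose three literals are all marked, and let $f_n(z)=\mathbf 1\{\theta_n(z)\ge1\}$.

For $k<n$ and $z\in\{0,1\}^{2k}$, let $f_k(z)$ be the minimum of $f_{k+1}(z01)$ and $f_{k+1}(z10)$ if $p_{k+1}$ is existential, and their maximum if it is universal. When $z$ encodes a truth assignment $w$ of $p_1,\dots,p_k$, we have $f_k(z)=0$ exactly when the remaining formula $\Phi|_w$ is true.

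Each $f_k$ is nondecreasing in $z$. Hence $f_{k+1}(z01)$ and $f_{k+1}(z10)$ both lie between $f_{k+1}(z00)$ and $f_{k+1}(z11)$. Put $\theta_k(z)=\sum_{\omega\in\{0,1\}^2}f_{k+1}(z\omega)$ for $k<n$. Then, for all $k\le n$,
$$f_k(z)=\mathbf 1\{\theta_k(z)\ge q_k\},\qquad 0\le\theta_k(z)\le m. \tag{1}$$
Here $q_n=1$, and for $k<n$ we set $q_k=3$ if $p_{k+1}$ is existential and $q_k=2$ otherwise. Both quantifiers have become thresholds on an average over independent bits.

### 4.2 Agents and Budget

Set
$$M=2n+1,\quad K=200mM^5,\quad \eta=\frac1{100mM},\quad Q=2^{2n+6},\quad c_i=2^{i+2}\ \ (1\le i\le2n).$$
The signal sizes, defined downward from $k=n$, are
$$\sigma_n=\frac{M^{-3}(1-1/M)^{M-4}}{3(M-3)},\qquad \varepsilon_k=\eta\sigma_k,\qquad \sigma_{k-1}=\varepsilon_k/8 .$$
We also use
$$b_{n+1}=(M+K)Q,\qquad b_k=b_{k+1}+\Big(\frac{3K}4+\frac18\Big)\varepsilon_k,$$
$$D=2b_{n+1},\qquad R=(n+2)D,\qquad r_k=\frac{(1-\eta)(n+1-k)D}{M}.$$
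Note that $1/(9M^4)\le\sigma_n\le1/3$ and $\sum_{k=0}^n\varepsilon_k\le1$. Therefore $b_{n+1}\le b_k\le b_{n+1}+K\le D-1$.

The horizon is $T=n+3$. We call step $k+2$ *stage $k$*, for $0\le k\le n+1$. A *level* $\ell\in[-R,R]$ stands for a total allocation of $1+\gamma\ell$, where the small scale $\gamma$ is fixed below.

A *window agent* of stage $k$ with window $[\alpha,\beta]$ demands $1+\gamma\alpha$ at step 1 and $\gamma(\beta-\alpha)$ at stage $k$. Let $G_k(\ell)$ be the sum of $[\ell]_\alpha^\beta-\alpha$ over the window agents of stage $k$. Once their first demands are met, bringing them as close as possible to level $\ell$ costs $\gamma G_k(\ell)$.

**The last stage.** Define the intervals
$$I_j=b_{n+1}-c(C_j)+[-8/3,\,-7/3],\qquad 1\le j\le m.$$
They are disjoint and lie in $[b_{n+1}-Q/2,\,b_{n+1}]$. Let $\psi$ be the continuous function on $[0,\infty)$ with $\psi(0)=0$, slope $1/(M-3)$ on these intervals, and slope $1/(M-3+K)$ elsewhere.

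Removing the interiors of the $\psi(I_j)$ from $[0,R]$ leaves $m+1$ intervals. Each is the window of $K$ agents of stage $n+1$. Comparing slopes gives
$$(M-3)\ell+G_{n+1}(\ell)=\psi^{-1}(\ell)\qquad(0\le\ell\le R). \tag{2}$$

For $S\subseteq\{1,\dots,2n\}$, define
$$W(\ell;z,S)=\sum_{i\in S}\min\{\ell,c_i+z_i\}+(M-|S|)\ell+G_{n+1}(\ell).$$
This function is continuous and strictly increasing in $\ell$. It equals $M\ell$ for $\ell\le0$, and lies between $\ell$ and $(M+K)\ell$ for $\ell\ge0$. Let $L_{n+1}(z,S,b)$ be the solution of $W=b$, truncated to $[-R,R]$. No truncation occurs when $|b|\le R$.

Let $S$ contain each literal independently with probability $1/M$, and put $y_{n+1}=\mathbb E\,L_{n+1}(\mathbf 0,S,b_{n+1})$.

**The gates.** For $k=n,\dots,0$, define
$$a_k=-r_k+(1-\eta)\frac{b_{k+1}}M+\eta(y_{k+1}+r_{k+1})-\Big(q_k-\frac12\Big)\varepsilon_k,\qquad y_k=a_k+\frac{\varepsilon_k}4. \tag{3}$$
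Stage $k$ has the following window agents:

- $K$ agents with window $a_k+\varepsilon_k[-1,-1/4]$;
- $K$ agents with window $a_k+\varepsilon_k[1/4,1]$;
- one agent, *probe $k$*, with window $a_k+\varepsilon_k[-1/8,1/8]$.

**The other agents.** All random choices in the following table are independent, and unlisted demands are zero.

| Agent | Stage | Demand |
|---|---|---|
| Trigger | $0$ | $1/2$ or $1/4$, with equal probability |
| Shock $k$, for $1\le k\le n+1$ | $k$ | $1/4+\gamma D\xi_k$, where $\xi_k\sim\mathrm{Bernoulli}(1-\eta)$ |
| Literal $i$, first request | $\lceil i/2\rceil$ | $\gamma z_i$, where $z_i\sim\mathrm{Bernoulli}(1/2)$ |
| Literal $i$, second request | $n+1$ | $1+\gamma c_i$ if $i\in S$, and $1+\gamma R$ otherwise |
| Sink | $n+1$ | $1+\gamma R$ |

Let $\mathcal E$ be the event that the trigger demands $1/2$. With $N$ the total number of agents, set
$$\gamma=\frac{\varepsilon_0}{400NR^2},\qquad B=\frac12+\frac{n+1}4+M+\sum_{\text{window agents}}(1+\gamma\alpha)+\gamma b_0 . \tag{4}$$
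Every level satisfies $0.99\le1+\gamma\ell\le1.01$.

### 4.3 The Level Policy

Prices average arithmetically, so levels average harmonically. For a random level $\ell$, define $\mathbb H[\ell]$ by
$$\frac1{1+\gamma\mathbb H[\ell]}=\mathbb E\Big[\frac1{1+\gamma\ell}\Big].$$
For $k=n,\dots,0$, $z\in\{0,1\}^{2k}$ and $b\in\mathbb R$, put
$$F_k(z,b)=\mathbb H\big[L_{k+1}(z,\omega,b-D\xi_{k+1})\big],$$
where $\omega$ is the next pair of bits if $k<n$, and $\omega=S$ if $k=n$. Let $L_k(z,b)$ be the solution $\ell\in[-R,R]$ of
$$\ell=F_k\big(z,\,b-G_k(\ell)\big). \tag{5}$$

Inductively, $F_k$ is continuous and nondecreasing in $b$, with values in $[-R,R]$. The left side of (5) minus the right side is thus strictly increasing, nonpositive at $-R$ and nonnegative at $R$. So the solution exists, is unique, and is continuous and nondecreasing in $b$.

> **Algorithm 1: The level policy $\pi^\star$**
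>
> 1. Serve all demands at step 1. If $\mathcal E$ fails, serve all later demands too. On $\mathcal E$, set $s_0=b_0$ and proceed as follows.
> 2. Always serve the trigger, the shock agents and the literals' first requests in full.
> 3. At stage $k$, evaluate $\ell_k=L_k(\,\cdot\,,s_k)$ on the revealed bits, and on $S$ if $k=n+1$. Bring each window agent of this stage to a total of $1+\gamma[\ell_k]_\alpha^\beta$.
> 4. On entering stage $k+1$, set $s_{k+1}=s_k-G_k(\ell_k)-D\xi_{k+1}$.
> 5. At stage $n+1$, bring each literal agent and the sink to a total of $\min\{\widetilde X_i,\,1+\gamma\ell_{n+1}\}$.

This policy is used only in the analysis. The reduction does not evaluate $L_k$ for $k\le n$.

## 5 On the Complexity of Optimal Allocation

For a truth assignment $w$ of $p_1,\dots,p_k$, let $H_w$ be the demand history through stage $k$ in which $\mathcal E$ occurs, $\xi_1=\dots=\xi_k=0$, and the bits encode $w$. Probe $k$ has second demand $d_k=\gamma\varepsilon_k/4$. Let $\rho_k$ be the fraction of it that a policy serves, and set $\delta_\Phi=d_0^2/40$.

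**Theorem 1 (Optimal allocations evaluate formulas).** *The instance of Section 4 and $\delta_\Phi$ are computable from $\Phi$ in polynomial time. The weights are equal, the demands are independent with at most two values each, and every agent requests at no more than two steps. For every $0\le k\le n$, every assignment $w$ of $p_1,\dots,p_k$, and every policy $\pi$,*
$$\mathrm{OPT}-J(\pi)\ \ge\ 8\delta_\Phi\;\mathbb E\Big[\,\big|\rho_k-\mathbf 1\{\Phi|_w\text{ is true}\}\big|\ \Big|\ H_w\Big].$$

*Proof.* Appendix A gives the details. The last stage lowers the expected level in proportion to the number of violated clauses (Lemma 2). After a shock, the level does not depend on the bits (Lemma 4). Each gate then implements the threshold in (1), placing the level above or below its probe's window (Lemma 5). Finally, $\pi^\star$ has a price certificate (Lemma 6), so Lemma 1 bounds the cost of deviating at a probe. ∎

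**Theorem 2 (Lower bounds).**

*(a) Value and Policy are PSPACE-complete, and remain so on instances with the restrictions of Theorem 1. A randomized $\delta$-optimal policy running in time polynomial in the instance size and $\log(1/\delta)$ would imply BPP = PSPACE.*

*(b) There is a polynomial-time constructible sequence of such instances, with accuracies $\delta_k\ge2^{-\mathrm{poly}(k)}$, that has the following property. Unless PSPACE $\subseteq$ P/poly, no polynomial-size Boolean circuits mapping histories to allocations represent $\delta_k$-optimal policies for it.*

*Proof.* Probe 0 decides $\Phi$. Probe $k$ decides a formula whose first $k$ variables are supplied by the demands, which gives (b). See Appendix B for the reductions. Membership is Theorem 3(a). ∎

Part (b) applies to any policy network of polynomial size and numerical precision. It also applies to SAFFE-D with any learned discount schedule, run at polynomial precision. Training time plays no role.

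**Theorem 3 (Upper bounds).** *For independent, finitely supported demands and equal weights:*

*(a) Value and Policy can be solved in polynomial space.*

*(b) For every fixed $\epsilon>0$, an $\epsilon N$-optimal policy can be computed and run in polynomial time.*

*Proof.* We round cumulative allocations to a grid and solve the Bellman recursion. This gives (a), and gives (b) when $N$ is small. When $N$ is large, a common cap suffices by concentration. Both techniques are standard, and Appendix C gives the details. ∎

**Remark 1.** Simultaneous arrivals are not essential. If three requests per agent are allowed, Theorem 2 holds with one scheduled agent per step, whose demand is either zero or a fixed amount (Appendix D).

## 6 Related Work

Lien et al. [2014] and Sinclair et al. [2020, 2022] study sequential fair allocation in which each individual is served once. Hassanzadeh et al. [2023] add returning agents and bound the distance from SAFFE-D to the hindsight allocation. The lower bounds of Sinclair et al. [2022] are statistical and concern envy and waste. Ours are computational and concern the best online policy.

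PSPACE-hardness of decisions under uncertainty goes back to Papadimitriou [1985] and to Papadimitriou and Tsitsiklis [1987]. The latter also argue that precomputation is unlikely to help in partially observed MDPs, which is the model for Theorem 2(b). Papadimitriou et al. [2021] prove PSPACE-hardness of approximating the optimal online matching policy within some constant. That gap is much larger than ours, but the decisions are integral. Dyer and Stougie [2006] prove PSPACE-hardness of multistage stochastic programs whose distributions depend on earlier decisions.

For continuous decisions and exogenous noise, Hanasusanto et al. [2016] prove #P-hardness of two-stage linear programs at high accuracy. The closest result to ours is by Oliveira et al. [2026], who prove #P-hardness of the optimal online policy for one divisible item and concave valuations. They also read the answer from an early agent's allocation, as we do with probe 0. We obtain PSPACE-hardness, with the same logarithmic objective for every agent. Our use of one bit per literal follows the dual-rail encoding of Goldschlager [1977], and rounding a signal after each gate is the usual restoration principle of digital circuits.

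## 7 Conclusions

Optimal sequential fair allocation of one divisible resource is PSPACE-complete at high precision, even with equal weights, independent demands and two requests per agent. In the same setting, a fixed error per agent is achievable in polynomial time. Our results leave open whether time polynomial in the instance size and $1/\delta$ is possible. They also do not settle the cases of one request per agent, or of demands identically distributed over time.

# Supplementary Materials

## A Detailed Proof of Theorem 1

**Lemma 2 (Clause test).** *For $z\in\{0,1\}^{2n}$ and $|b-b_{n+1}|\le1/3$,*
$$\mathbb E\,L_{n+1}(z,S,b)=y_{n+1}-\sigma_n\theta_n(z)\pm\sigma_n/20 .$$
*Moreover, $y_{n+1}$ is a rational in $[0,D]$ that is computable in polynomial time.*

*Proof.* Let $\ell=L_{n+1}(z,S,b)$ and $\ell^\circ=L_{n+1}(\mathbf 0,S,b_{n+1})$. The bounds on $W$ give $Q-1\le\ell\le b$, so in particular $y_{n+1}\in[0,D]$. Since $c(S)+z(S)\le Q/4$, every minimum in $W$ equals $c_i+z_i$. By (2),
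$$\psi^{-1}(\ell)=b-c(S)-z(S)+(|S|-3)\ell. \tag{6}$$

**Case $|S|\ne3$.** The right side of (6) is below $b_{n+1}-Q/2$ if $|S|<3$, and above $b_{n+1}$ if $|S|>3$. So $\ell$ lies in the lowest or the highest window, respectively. There $G_{n+1}(\ell)=K\ell-\kappa$, with $\kappa=0$ or $\kappa=Km/(3(M-3))$, respectively. Hence
$$\ell=\frac{b-c(S)-z(S)+\kappa}{M-|S|+K}, \tag{7}$$
and $\ell=\ell^\circ\pm M/K$.

**Case $|S|=3$.** Now $\ell=\psi(b-c(S)-z(S))$ and $\ell^\circ=\psi(b_{n+1}-c(S))$. The segment between these two arguments lies in $b_{n+1}-c(S)+[-10/3,1/3]$. Distinct sets have $c$-sums at least 8 apart, so the segment misses $I_j$ unless $S=C_j$. If $S=C_j$, the segment contains $I_j$ when $z(S)=3$, and misses its interior when $z(S)\le2$.

In both cases, therefore,
$$\ell=\ell^\circ-\frac{\mathbf 1\{S\text{ is a clause and }z(S)=3\}}{3(M-3)}\pm\frac MK .$$
A given triple equals $S$ with probability $M^{-3}(1-1/M)^{M-4}$, and $M/K\le\sigma_n/20$. Taking expectations proves the estimate.

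To compute $y_{n+1}$, enumerate the triples. For each other size $j$, use (7) and $\mathbb E[c(S)\mid|S|=j]=\frac j{2n}\sum_ic_i$. ∎

**Lemma 3 (Ranges and size).** *For $k\le n$, the windows of stage $k$ lie in $[-r_k,D]\subseteq[-R,R]$. The instance and $\delta_\Phi$ are computable in polynomial time.*

*Proof.* Suppose $y_{k+1}\in[-r_{k+1},D]$, which holds for $k=n$ by Lemma 2. Then (3) gives $a_k+r_k\ge Q/2-3\ge1$. Since $\eta r_{k+1}\le r_k$, it also gives $a_k\le D/M+\eta D\le D-1$. Thus the windows of stage $k$, and $y_k$, lie in $[-r_k,D]$.

There are $O(K(m+n))$ agents. The explicit parameters and the breakpoints of $\psi$ have polynomially many bits. Recursion (3) is linear and has $n+1$ steps, so the same holds for all $a_k$. ∎

We next compare $\mathbb H$ with $\mathbb E$. For a random level $\ell$ and $h=\mathbb H[\ell]$, the definition gives $\mathbb E[(\ell-h)/(1+\gamma\ell)]=0$. Together with Jensen's inequality, this yields
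$$0\le\mathbb E[\ell]-h=\mathbb E\Big[(\ell-h)\frac{\gamma\ell}{1+\gamma\ell}\Big]\le4\gamma R^2\le\frac{\varepsilon_0}{100}. \tag{8}$$

**Lemma 4 (After a shock).** *For $1\le k\le n+1$ and $-kD\le b\le0$, whatever bits and set have been revealed,*
$$L_k(\,\cdot\,,b)=\mathbb H\Big[\frac{b-D(\xi_{k+1}+\dots+\xi_{n+1})}M\Big]=\frac bM-r_k\pm\frac{\varepsilon_0}{100}.$$

*Proof.* The second equality follows from (8). We prove the first by downward induction. It holds for $k=n+1$ because $W(\ell)=M\ell$ when $\ell\le0$.

Suppose it holds for $k+1$. The operator $\mathbb H$ inherits the tower property from $\mathbb E$, so $F_k(z,b)$ equals the middle expression. By (8), this is at most $-r_k$, where $G_k$ vanishes by Lemma 3. It therefore solves (5). ∎

**Lemma 5 (Gates).** *For $0\le k\le n$, $z\in\{0,1\}^{2k}$ and $|b-b_k|\le M\varepsilon_k/10$,*
$$L_k(z,b)=y_k-\frac{\varepsilon_k}2f_k(z)\pm\frac{\varepsilon_k}{200}.$$

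*Proof.* We use downward induction on $k$. First,
$$\mathbb E_\omega L_{k+1}(z,\omega,b')=y_{k+1}-\sigma_k\theta_k(z)\pm\frac{\sigma_k}{20}\qquad\text{if }|b'-b_{k+1}|\le\sigma_k. \tag{9}$$
For $k=n$, this is Lemma 2. For $k<n$, average the induction hypothesis over the four pairs $\omega$, using $\sigma_k=\varepsilon_{k+1}/8\le M\varepsilon_{k+1}/10$.

*The level after the gate.* Let $b'=b_{k+1}+M\varepsilon_kx$ with $|x|\le2m$. Then $|b'-b_{k+1}|\le\sigma_k/50$ and $b'-D\in[-D,0]$. Apply Lemma 4 when $\xi_{k+1}=1$ and (9) when $\xi_{k+1}=0$, and use (8) to pass from $\mathbb E$ to $\mathbb H$. This gives
$$F_k(z,b')=(1-\eta)\Big(\frac{b'-D}M-r_{k+1}\Big)+\eta y_{k+1}-\varepsilon_k\theta_k(z)\pm\Big(\frac{\varepsilon_k}{20}+\frac{\varepsilon_0}{50}\Big).$$
Put $\tau=q_k-\frac12-\theta_k(z)$. We have $r_k=r_{k+1}+(1-\eta)D/M$, $\varepsilon_0\le\varepsilon_k$ and $\eta|x|\le1/250$. Substituting (3),
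$$F_k(z,b')=a_k+\varepsilon_k\big(x+\tau\pm\tfrac1{10}\big). \tag{10}$$
By (1), $\frac12\le|\tau|\le m$, and $\tau>0$ exactly when $f_k(z)=0$.

*The fixed point.* Write $b=b_k+M\varepsilon_kx_0$, so that $|x_0|\le1/10$, and write $\ell=a_k+\varepsilon_kv$. Since $G_k(a_k)=b_k-b_{k+1}$,
$$b-G_k(\ell)=b_{k+1}+M\varepsilon_k\big(x_0-\varphi(v)\big),\qquad \varphi(v):=\frac{G_k(a_k+\varepsilon_kv)-G_k(a_k)}{M\varepsilon_k}.$$
The function $\varphi$ is odd, satisfies $\varphi(1/4)=1/(8M)\le1/40$, and has slope $K/M$ on $[1/4,1]$.

Let $\Delta(v)$ be the left side of (5) minus the right side, divided by $\varepsilon_k$. It is strictly increasing. Whenever $|\varphi(v)|\le m+2$, we have $|x_0-\varphi(v)|\le2m$, so (10) gives
$$\Delta(v)=v+\varphi(v)-\tau\pm\tfrac15 .$$

Suppose $\tau\ge1/2$. Then $\Delta(1/4)\le\frac14+\frac1{40}-\frac12+\frac15<0$. At $v_1=\frac14+(m+1)M/K$ we have $\varphi(v_1)=m+1+1/(8M)$, so $\Delta(v_1)>0$. The root thus lies in $[1/4,v_1]$, and $v_1\le\frac14+\frac1{200}$.

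If $\tau\le-1/2$, the same estimates with signs reversed place the root in $[-v_1,-1/4]$. Since $y_k=a_k+\varepsilon_k/4$, the lemma follows. ∎

**Lemma 6 (Optimality).** *The policy $\pi^\star$ is feasible. It satisfies the hypotheses of Lemma 1 with $\Lambda=1/(1+\gamma\ell_{n+1})$ on $\mathcal E$, and $\Lambda=0$ otherwise.*

*Proof.* *Feasibility.* Outside $\mathcal E$, (4) shows that total demand is at most $B-\frac14+2\gamma RN<B$.

On $\mathcal E$, we have $0\le G_k\le2(b_k-b_{k+1})$ for $k\le n$, and these upper bounds sum to at most $2K\le b_0$. Hence $-(n+1)D\le s_{n+1}\le b_0$. There is no truncation at the last stage, so $W(\ell_{n+1};z,S)=s_{n+1}$. It follows that
$$\sum_{k=0}^nG_k(\ell_k)+D\sum_{k=1}^{n+1}\xi_k+W(\ell_{n+1};z,S)=b_0 .$$
By (4), the allocations sum to exactly $B$. Each allocation lies between zero and its demand. In particular, a literal's final target is at least $0.99$, which exceeds its earlier holding $\gamma z_i$. So $\pi^\star$ is feasible and $\Lambda(B-\sum_iu_i)=0$.

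*Prices.* On $\mathcal E$, equation (5) says that $\ell_k$ is the conditional $\mathbb H$-mean of $\ell_{k+1}$. By backward induction,
$$\mathbb E_{k+2}[\Lambda]=\frac1{1+\gamma\ell_k}\qquad\text{on }\mathcal E. \tag{11}$$

*Signs.* Only positive demands need to be checked.

- At step 1, and at all steps outside $\mathcal E$, demands are served in full. At step 1, $g_i^1\ge1/1.01-1/(2\cdot0.99)>0$. At later steps outside $\mathcal E$, $\Lambda=0$ gives $g_i^t>0$.
- On $\mathcal E$, the trigger and the shock agents are served in full and have $1/u_i\ge2>\Lambda$.
- On $\mathcal E$, the literals and the sink have $1/u_i\ge\Lambda$ on every path, so $g_i^t\ge0$. The literals' first requests are served in full. At the last step, $g_i^T>0$ implies $u_i=\widetilde X_i$.
- On $\mathcal E$, a window agent of stage $k$ has, by (11),
$$g_i^{k+2}=\frac1{1+\gamma[\ell_k]_\alpha^\beta}-\frac1{1+\gamma\ell_k}. \tag{12}$$
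This is positive only when $\ell_k>\beta$, where the agent is served in full. It is negative only when $\ell_k<\alpha$, where the agent receives nothing. ∎

**Proof of Theorem 1.** Lemma 3 gives the running time, and the restrictions on demands hold by construction.

Fix $w$ and follow $\pi^\star$ along $H_w$. We first check by induction that $|s_j-b_j|\le M\varepsilon_j/10$ for $j\le k$. This holds for $j=0$. If it holds for some $j<k$, the proof of Lemma 5 gives $\ell_j=a_j+\varepsilon_jv$ with $|v|\le v_1$. No shock occurs along $H_w$, so
$$|s_{j+1}-b_{j+1}|=M\varepsilon_j|x_0-\varphi(v)|\le2mM\varepsilon_j=\frac{\sigma_j}{50}\le\frac{M\varepsilon_{j+1}}{10}.$$

Lemma 5 now places $\ell_k$ above the window of probe $k$ if $\Phi|_w$ is true, and below it otherwise. Its distance from the window is at least $(\frac18-\frac1{200})\varepsilon_k=0.12\,\varepsilon_k$. Thus $\pi^\star$ serves the fraction $\mathbf 1\{\Phi|_w\text{ is true}\}$. By (12), the probe has
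$$|g_i^{k+2}|\ge\frac{0.12\,\gamma\varepsilon_k}{1.01^2}\ge\frac{2d_k}5 .$$

Finally, $\mathbb P(H_w)=\frac12(\eta/4)^k$ and $d_k=(8/\eta)^kd_0$. Therefore $\mathbb P(H_w)\cdot\frac25d_k^2\ge d_0^2/5=8\delta_\Phi$. Keeping only this probe and this history in the sum of Lemma 1 proves the theorem. ∎

## B Detailed Proof of Theorem 2

**Policy.** Run a $\delta_\Phi$-optimal policy on the two-step history $H_\emptyset$. By Theorem 1, the expected distance between $\rho_0$ and $\mathbf 1\{\Phi\text{ is true}\}$ is at most $1/8$. For a deterministic policy, comparing $\rho_0$ with $1/2$ decides $\Phi$. For a randomized policy, the comparison errs with probability at most $1/4$, by Markov's inequality.

**Value.** Delete the second demand of probe 0, and let $\mathrm{OPT}'$ be the optimal value of the new instance. Let $u$ be that probe's first demand, and put $\lambda=\frac12\log(1+d_0/u)$.

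Take any policy of finite value for the new instance. Extend it to the original instance by refusing the deleted demand on $\mathcal E$, and by serving all demands from step 2 onward outside $\mathcal E$. The extension is feasible. It gains at least $\lambda$, because the probe held at most $u$. Theorem 1 then gives
$$\mathrm{OPT}-\mathrm{OPT}'-\lambda\ge8\delta_\Phi\,\mathbf 1\{\Phi\text{ is true}\}.$$

If $\Phi$ is false, $\pi^\star$ refuses this demand on $\mathcal E$. Refusing it outside $\mathcal E$ as well costs exactly $\lambda$, so the left side is zero. Estimates of OPT, $\mathrm{OPT}'$ and $\lambda$, each within $\delta_\Phi$, therefore decide $\Phi$.

**Circuits.** Fix a PSPACE-complete language. The completeness proof of Stockmeyer and Meyer [1973] uses the input only in the machine's initial configuration. It thus yields, in time polynomial in $k$, a quantified formula with free variables $p_1,\dots,p_k$ that is true exactly on the words of length $k$ in the language.

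Quantify these variables arbitrarily in front, and put the formula in the form of Section 4.1 using innermost existential variables. Call the result $\Phi_k$, and set $\delta_k=\delta_{\Phi_k}$. Given a word $w$, the history $H_w$ is computable in polynomial time. By Theorem 1, a circuit for a $\delta_k$-optimal policy has $\rho_k>1/2$ at $H_w$ exactly when $w$ is in the language. Polynomial-size policy circuits would therefore give PSPACE $\subseteq$ P/poly. ∎

## C Detailed Proof of Theorem 3

This appendix does not use the notation of Section 4. Fix a rational $0<\epsilon\le1/8$. Let $\pi^{\rm safe}$ serve each agent until it holds $B/N$. Under it, every agent receives at least $u_{\min}>0$, the smaller of $B/N$ and the least possible total demand of any agent. A convex combination of policies means the same combination of their allocations, which is again feasible.

**Rounding.** Let $h=\epsilon^2u_{\min}/T$ and $p=\lceil\log_2(2T/\epsilon)\rceil$, and define
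$$\Gamma=\{j2^eh:\ j,e\in\mathbb Z_{\ge0},\ j<2^p\}\cap[0,B].$$
Rounding $x\in[0,B]$ down to $\Gamma$ loses at most $h+\epsilon x/T$.

Take any deterministic policy $\pi$; randomization does not raise OPT. Let $\bar\pi=(1-\epsilon)\pi+\epsilon\pi^{\rm safe}$. Define a new policy that adds $\bar A_i^t$ to agent $i$'s holding at each step and rounds the result down to $\Gamma$. Its increments lie in $[0,\bar A_i^t]$, so it is feasible. Since $\bar u_i\ge\epsilon u_{\min}$, the final holding is at least
$$\bar u_i-Th-\epsilon\bar u_i\ge(1-2\epsilon)\bar u_i\ge(1-3\epsilon)u_i .$$
Hence the best policy whose holdings stay in $\Gamma$ is $5\epsilon N$-optimal.

Replace each finite terminal logarithm by a dyadic rational within $\epsilon$, and solve the Bellman recursion on $\Gamma^N$ with a fixed tie-breaking rule. This gives a $7\epsilon N$-optimal policy and an estimate of OPT within $6\epsilon N$.

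Depth-first evaluation has depth $T$. Each frame needs space polynomial in the instance size and the bit length of $\epsilon$. Taking $\epsilon=\min\{1/8,\delta/(7N)\}$ proves (a). Alternatively, tabulating the recursion takes time $(\text{size}/\epsilon)^{O(N)}$. For fixed $\epsilon$, this is polynomial when $N<\epsilon^{-5}$.

**Many agents.** Suppose $N\ge\epsilon^{-5}$. For a cap $c>0$, put $v_i=\min\{\widetilde X_i,c\}$ and $Y_c=\sum_iv_i$. The function $\log u-u/c$ on $(0,\widetilde X_i]$ is maximized at $v_i$. Hence
$$\mathrm{OPT}\le\mathbb E\sum_i\log v_i+\frac{B-\mathbb EY_c}c. \tag{13}$$

Let $h'=\epsilon B/(NT)$. Define $\hat Y_c$ like $Y_c$, after rounding every demand down to a multiple of $h'$. Then $\hat Y_c\le Y_c\le\hat Y_c+\epsilon B$. For multiples $c\le B$ of $h'$, convolution computes $\mathbb E\hat Y_c$ in polynomial time.

Choose the largest such $c$ with $c\le\epsilon^4B$ and $\mathbb E\hat Y_c\le(1-2\epsilon)B$. The value $c=h'$ qualifies. By maximality, one of the following holds.

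- $c\ge\epsilon^4B/2$. Then the last term of (13) is at most $2\epsilon^{-4}\le2\epsilon N$.
- $Nc\ge\mathbb EY_c\ge(1-3\epsilon)B$. Then it is at most $3\epsilon N/(1-3\epsilon)\le5\epsilon N$.

Also $\mathbb EY_c\le(1-\epsilon)B$, and independence gives $\operatorname{Var}Y_c\le c\,\mathbb EY_c\le\epsilon^4B^2$. Thus $\mathbb P(Y_c>B)\le\epsilon^2$ by Chebyshev's inequality. Since $\mathbb EY_c^2\le B^2$, Cauchy–Schwarz gives $\mathbb E[Y_c\mathbf 1\{Y_c>B\}]\le\epsilon B$.

Let $\pi^c$ serve every agent up to $c$ while the budget lasts, and use the policy $(1-\epsilon)\pi^c+\epsilon\pi^{\rm safe}$. If $Y_c\le B$, then $u_i\ge(1-\epsilon)v_i$. On every path, $u_i\ge\epsilon\min\{\widetilde X_i,B/N\}$, which implies $\log(v_i/u_i)\le\log(1/\epsilon)+Nv_i/B$. Therefore
$$\mathbb E\sum_i\log\frac{v_i}{u_i}\le2\epsilon N+\epsilon^2N\log\frac1\epsilon+\epsilon N\le4\epsilon N .$$
With (13), the policy is $9\epsilon N$-optimal. Rescaling $\epsilon$ proves (b). ∎

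## D One Agent per Step

Split each trigger or shock demand into a fixed request of $1/4$ and its random remainder. Replace the second request of literal $i$ by a random request $\gamma R\,\mathbf 1\{i\notin S\}$ and a fixed request $1+\gamma c_i$. The total demand of a literal in $S$ is unchanged. That of any other literal stays between $1+\gamma R$ and $1+2\gamma R$.

Now expand each original step into one step per request, with the random requests first. Each agent makes at most three requests, and each request is either zero or a fixed amount.

Let $\pi^\star$ serve every random request in full and keep its earlier rules for final totals. This is feasible, because a literal holds at most $\gamma(R+1)<0.99$ before its last request. Agents with random requests satisfy $1/u_i\ge\Lambda$ on every path, so serving those requests meets the sign conditions of Lemma 1. Every fixed request is decided with the same information as before. Lemma 6 and the inequality of Theorem 1 therefore still hold, and Theorem 2 follows as in Appendix B. ∎
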